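# Frequency-Averaged Convergence of GMRES-Accelerated WaveHoltz in Trapping Geometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** WaveHoltz solves the Helmholtz equation by filtering short wave simulations, and in practice it is accelerated by GMRES. When waves are trapped, measured iteration counts grow like fractional powers of the frequency. We prove that for every energy stable semi-discretization and every time $t\ge 1/W$, the worst-case count averaged over $\omega\in[W,2W]$ is at most $C(Wt|\log\tau|+M)$. Here $\tau$ is the residual tolerance, $M$ counts the waves of frequency comparable to $W$ that live for time $t$, and $C$ is universal.

We give two applications at fixed tolerance. In a bounded Lipschitz domain of dimension $d\ge2$ with smooth wave speed, the mean count is at most $(C_d|\mathcal K|+o(1))W^d$, where $|\mathcal K|$ is the phase space volume of the rays that do not escape. This holds for the continuous problem and for sufficiently fine conforming discretizations. In a two dimensional rectangular waveguide with an impedance end, the mean count is $O(W^{5/3})$, also for second order finite differences with $Wh\le1/3$. For the continuous waveguide this is sharp up to logarithms. Throughout, time integration and arithmetic are exact, and GMRES is unrestarted and uses the energy inner product.

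## 1. Introduction

Time-harmonic acoustic waves of frequency $\omega$ in a medium with wave speed $c$ satisfy the Helmholtz equation
$$\nabla\cdot(c^2(x)\nabla\hat u)+\omega^2\hat u=f(x),\qquad x\in\Omega\subset\mathbb R^d.\tag{1}$$
At high frequency its discretizations are large and indefinite, and the classical iterative methods for elliptic problems perform poorly [8]. This has led to special preconditioners, such as sweeping [7], and to methods that work in the time domain, such as controllability [3].

The WaveHoltz method of Appelö, Garcia and Runborg [1] is of the second kind. Each iteration solves the wave equation for one period and filters the result. Convergence of the fixed point iteration was proved for energy conserving problems in [1], for one dimensional impedance problems in [10], and, for real parts, in free space in [20]. Rotem, Runborg and Appelö [19] proved convergence for stable, nonresonant semi-discretizations. Their estimate involves the distance from $\pm i\omega$ to the nearest eigenvalue and the condition number of the eigenvectors. They leave open both the effect of Krylov acceleration and the way in which geometry determines the growth of the iteration count with $\omega$.

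Experiments with Krylov acceleration show three regimes. The count is roughly $\omega$ without trapping and roughly $\omega^d$ in closed cavities [1, 2]. In two dimensional trapping geometries, powers $\omega^p$ with $1<p<2$ are reported [1, 18], [19, Section 4]. The first two rates are suggested by the travel time across the domain and by Weyl's law. We know of no earlier theory for the third. The difficulty is that the operator is not normal and its eigenvalues can be exponentially close to the imaginary axis.

In this paper we show that, on average over a frequency band, the cost is controlled by the *number* of long-lived waves, however long the worst of them lives. Theorem 1 states this for all energy stable discretizations, with a universal constant. Theorem 2 is a general lower bound. We then apply these results to geometry:

- For a smooth wave speed in a Lipschitz domain, the coefficient of $\omega^d$ in the mean count is at most a constant times the volume of the trapped rays (Theorem 3). The mean count is therefore $o(\omega^d)$ when almost every ray escapes.
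- For the continuous problem in a two dimensional rectangular waveguide with an impedance end, the exponent of the mean worst-case count is exactly $5/3$ (Theorem 4).

The closest earlier work is that of Marchand, Galkowski, Spence and Spence [13]. They bound GMRES counts for boundary integral equations with strong trapping, under assumptions on the eigenvalue distribution, and they relate the outlying eigenvalues to quasimodes. The treatment of outliers in GMRES goes back to [4, 16], and our use of determinants to construct residual polynomials follows Nevanlinna [17]. Lafontaine, Spence and Wunsch [12] showed that trapping has a weak effect at most frequencies. Counting resonances through the size of the trapped set is an idea from scattering theory [21, 22, 6].

Section 2 describes the method. Section 3 contains the general upper and lower bounds, and Section 4 applies them to trapping geometries. An estimate on the spectrum of the waveguide is proved in Appendix A.

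## 2. The Discrete Helmholtz Equation

As in [19], we write the problem in first order form,
$$i\omega\hat w=A\hat w-F.\tag{2}$$
The operator $A$ acts on a separable complex Hilbert space $\mathcal H$, whose norm is the energy norm. For a spatial discretization $A$ is a matrix. We also allow $A$ to be the differential operator itself.

### 2.1. The Accelerated WaveHoltz Iteration

Given $\hat w$, solve $w_t=Aw-Fe^{i\omega t}$ with $w(0)=\hat w$, and set
$$\Pi\hat w=\frac2T\int_0^T\Big(\cos(\omega t)-\frac14\Big)w(t)\,dt,\qquad T=\frac{2\pi}\omega .$$
The solution of (2) is a fixed point of $\Pi$. We have $\Pi\hat w=\mathcal S\hat w+\Pi0$, where
$$\mathcal S=\hat\beta(A/\omega),\qquad \hat\beta(z)=\frac1\pi\int_0^{2\pi}\Big(\cos s-\frac14\Big)e^{zs}\,ds .$$

The accelerated method applies GMRES to $(I-\mathcal S)\hat w=\Pi0$, at the cost of one period of wave propagation per step. If the initial residual is $r$, the residual after $n$ steps has norm
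$$\min\{\|p(\mathcal S)r\|:\ \deg p\le n,\ p(1)=1\}.$$
For $0<\tau\le1/2$, let $N(\omega,\tau)$ be the smallest $n$ for which this is at most $\tau\|r\|$ for every $r$. Keeping $A$ fixed, we define the mean count over a band by
$$\overline N(W,\tau)=\frac1W\int_W^{2W}N(\omega,\tau)\,d\omega .$$
The integral may be read as an upper integral.

### 2.2. Connection to the Continuous Problem

Let $\Omega$ be a bounded Lipschitz domain whose boundary is divided into $\Gamma_D$, $\Gamma_N$ and $\Gamma_I$. On these parts we impose $u=0$, $\partial_nu=0$ and $u_t+c\,\partial_nu=0$, respectively. Let $V=\{u\in H^1(\Omega):u|_{\Gamma_D}=0\}$ and
$$a(u,\varphi)=\int_\Omega c^2\nabla u\cdot\nabla\bar\varphi,\qquad b(v,\varphi)=\int_{\Gamma_I}c\,v\bar\varphi .$$
We take $\mathcal H=V\times L^2(\Omega)$ with $\|(u,v)\|^2=a(u,u)+\|v\|^2$. If $V$ contains the constants, $u$ is taken modulo constants, and the Helmholtz solution is recovered from $\hat v=i\omega\hat u$. The operator is defined by $A(u,v)=(v,z)$, where $v\in V$, $z\in L^2(\Omega)$ and
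$$(z,\varphi)=-a(u,\varphi)-b(v,\varphi)\qquad\text{for all }\varphi\in V.\tag{3}$$
It generates a contraction semigroup, has compact resolvent, and satisfies
$$\Re(Aw,w)=-b(v,v),\qquad w=(u,v).\tag{4}$$

A conforming Galerkin method replaces both $V$ and $L^2(\Omega)$ by a finite dimensional $V_h\subset V$. The second order finite difference method with ghost points in [19, Section 4.1.1] also has the form (3). There $a$ is built from forward differences, and the inner product and $b$ from the trapezoidal rule.

## 3. Convergence Theory for the Accelerated Iteration

We make two assumptions.

- **(A1)** (Energy stability.) $A$ generates a semigroup with $\|e^{tA}\|\le1$. For a matrix this means $\Re(Aw,w)\le0$.
- **(A2)** (Discrete spectrum.) $A$ is a matrix or has compact resolvent.

Assumption (A1) is stronger than the eigenvalue condition in [19], but it is what the energy method provides, also for upwind schemes. We do not assume that $A$ is diagonalizable. Its eigenvalues $\lambda_j$ are listed with algebraic multiplicity. In integrals over frequency we ignore the countably many real $\xi$ for which $i\xi$ or $-i\xi$ is an eigenvalue.

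Let $I_W=\{\xi\in\mathbb R:W/2\le|\xi|\le3W\}$. The *long-lived waves* are the elements of
$$\mathcal Q(t,W)=\{w\in D(A):\ \|w\|=1,\ \|(A-i\xi)w\|\le1/t\ \text{ for some }\xi\in I_W\}.$$
Such a wave satisfies $\|e^{sA}w-e^{i\xi s}w\|\le s/t$, so it persists for a time of order $t$. We count these waves by
$$M(t,W)=\inf\{\|G\|_{\rm HS}^2:\ \|Gw\|\ge1\text{ for all }w\in\mathcal Q(t,W)\},$$
where $G$ ranges over Hilbert–Schmidt operators from $\mathcal H$ into any Hilbert space. For example, if a subspace of dimension $n$ holds a quarter of the energy of every long-lived wave, then twice the projection onto it is admissible and $M\le4n$.

**Theorem 1.** *Assume (A1) and (A2). There is a universal constant $C$ such that, for all $W>0$, $t\ge1/W$ and $0<\tau\le1/2$,*
$$\overline N(W,\tau)\le C\big(Wt\,|\log\tau|+M(t,W)\big).\tag{5}$$

Some comments on this estimate follow.

- The first term increases with $t$ and the second decreases. At fixed tolerance they balance when *the number of elapsed periods equals the number of surviving waves*.
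- No eigenvalue gap, condition number or matrix size appears. The mean includes frequencies arbitrarily close to resonance.
- By Markov's inequality, $N(\omega,\tau)$ exceeds $1/\eta$ times the right side of (5) on at most a fraction $\eta$ of the band. A bound at individual frequencies is given in (8).
- If $\|(A-i\xi)^{-1}\|<t$ on $I_W$, then $M=0$. A resolvent bound independent of frequency thus gives $O(W)$ iterations.

Fractional exponents arise when the surviving fraction of the waves decays algebraically.

**Corollary 1.** *Assume (A1) and (A2). Let $W\ge1$ and $\gamma\ge0$, and suppose that $M(t,W)\le C_0W^dt^{-\gamma}$ at $t=W^{(d-1)/(1+\gamma)}$. Then*
$$\overline N(W,\tau)\le C(C_0+|\log\tau|)\,W^{p},\qquad p=\frac{d+\gamma}{1+\gamma}.$$

*Proof.* For this $t$ we have $Wt=W^dt^{-\gamma}=W^p$. ∎

In the other direction, GMRES must be slow when most of the band lies close to the spectrum.

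**Theorem 2.** *Assume (A1) and (A2). There are universal constants $C$ and $W_0$ with the following property. Let $W\ge W_0$ and $W^{-2}\le\delta\le1$, and set*
$$\mathcal B=\{\xi\in[W/2,3W]:\ |i\xi-\lambda_j|>\delta\text{ for all }j\}.$$
*Then, for all $\omega\in[W,2W]$ outside a set of measure at most $C|\mathcal B|\log^2W$, and all $0<\tau\le1/2$,*
$$N(\omega,\tau)\ge\frac{W}{C\delta\log^3W}.$$

This shows that both terms in (5) are needed. Take $A$ diagonal with entries $ik\delta$, $|k|\le4W/\delta$. Then $M\le CW/\delta$ for every $t$. If instead the entries are $ik\delta-\delta/2$, then $M(4/\delta,W)=0$. In both cases $\mathcal B$ is empty, and at fixed tolerance the two theorems agree up to logarithms.

### 3.1. Proof of Theorem 1

The proof relies on Lemmas 1–3 in Section 3.3. Throughout Section 3, $C$ denotes universal constants and $\sigma_1\ge\sigma_2\ge\dots$ denote singular values.

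Let $\mathbb C_-$ be the closed left half-plane. By [19, Lemma 2 and its proof], $\hat\beta$ is entire and tends to zero at infinity in $\mathbb C_-$. Moreover $|\hat\beta|\le1$ on $\mathbb C_-$, with equality only at $\pm i$, where $\hat\beta=1$ and $\hat\beta'=\pi$. By compactness,
$$|1-\hat\beta(z)|\ge C^{-1}\operatorname{gap}(z),\qquad \operatorname{gap}(z):=\min\{1,|z-i|,|z+i|\},\qquad z\in\mathbb C_-.\tag{6}$$

We also use von Neumann's inequality [23]. Under (A1), if $g$ is analytic inside $\mathbb C_-$ and continuous on $\mathbb C_-\cup\{\infty\}$, then $\|g(A)\|\le\sup|g|$. If in addition $g(\infty)=0$, then (A2) implies that $g(A)$ is compact. Its nonzero eigenvalues are the nonzero numbers $g(\lambda_j)$, with multiplicity.

For real $\xi$ define
$$\nu(\xi)=\#\{k:\sigma_k((A-i\xi)^{-1})\ge t\},\qquad \Lambda(\xi)=\sum_j\log^+\frac1{8t|\lambda_j-i\xi|}.\tag{7}$$
We claim that, whenever $\omega t\ge1$ and $\pm i\omega$ are not eigenvalues,
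$$N(\omega,\tau)\le C\omega t\Big(|\log\tau|+\nu(\omega)+\nu(-\omega)+\Lambda(\omega)+\Lambda(-\omega)\Big).\tag{8}$$
Integrating (8) over $[W,2W]$ and applying Lemma 3 gives (5).

To prove (8), we first remove the short-lived waves by averaging. Let $m=\lceil C_1\omega t\rceil$, where $C_1\ge8$ is chosen below, and put
$$q(\mu)=\frac1m\sum_{k=1}^m\mu^k,\qquad X=q(\mathcal S).$$
Then $X$ is a compact contraction. Consider
$$g(z)=q(\hat\beta(z))\,\frac{z^2+1}{(z-1)^2}.$$
On $\mathbb C_-$ the last factor has modulus at most $2\operatorname{gap}(z)$. Lemma 1 and (6) therefore give $|g|\le C/m$. Expanding the reciprocal of that factor in partial fractions, we obtain
$$X=g(A/\omega)\big[I-\omega(A-i\omega)^{-1}-\omega(A+i\omega)^{-1}\big].$$
Let $r=\nu(\omega)+\nu(-\omega)$. By (7), the bracket is the sum of an operator of rank at most $r$ and one of norm at most $1+2\omega t$. Hence
$$\sigma_{r+1}(X)\le\frac{C(1+2\omega t)}m\le\frac1{16}$$
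for a suitable universal $C_1$.

The nonzero eigenvalues of $X$ are among the numbers $x_j=q(\hat\beta(\lambda_j/\omega))$. By Lemma 1 and (6),
$$|1-x_j|\ge C^{-1}\min\{1,\ t|\lambda_j-i\omega|,\ t|\lambda_j+i\omega|\}.$$
We can therefore apply Lemma 2 to $X$. The sum in that lemma has at most $5r$ terms, so it is at most $Cr+\Lambda(\omega)+\Lambda(-\omega)$. We obtain a polynomial $p$ with $p(1)=1$, $\|p(X)\|\le\tau$ and
$$\deg p\le C\big(|\log\tau|+r+\Lambda(\omega)+\Lambda(-\omega)\big).$$
The polynomial $p\circ q$ has degree $m\deg p$ and equals one at $1$, so it is admissible for GMRES. This proves (8) and the theorem. ∎

### 3.2. Proof of Theorem 2

We select eigenvalues of $\mathcal S$ from which $p(1)$ can be recovered stably by interpolation. The nodes are slightly concentrated near $1$, which leaves room to omit those that fall in gaps of the spectrum.

Let $L=\log W$ and $\alpha=1+1/L$, and let $c_0\in(0,1)$ be a small universal constant. Set
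$$s_1=\frac{L\delta}W,\qquad m=\Big\lfloor\frac{c_0}{e^3Ls_1}\Big\rfloor,\qquad s_k=\operatorname{sign}(k)\,|k|^\alpha s_1,\quad 1\le|k|\le m .$$
Since $m\le W^3$, we have $m^{1/L}\le e^3$ and $s_m\le c_0/L$. Also $|s_j-s_k|\ge|j-k|s_1$ and $|s_k|\ge|k|s_1$.

Call $k$ *bad* if $\omega(1+s_k)\in\mathcal B$, and *good* otherwise. Each $k$ is bad for a set of $\omega$ of measure at most $2|\mathcal B|$, and $\sum_k1/|k|\le CL$. By Markov's inequality,
$$\sum_{k\text{ bad}}\frac1{|k|}\le\frac{c_0}L\tag{9}$$
outside a set of measure $CL^2|\mathcal B|/c_0$. Fix $\omega$ satisfying (9). At least $m$ of the $2m$ indices are then good.

For each good $k$, choose an eigenvalue $i\omega(1+y_k)$ of $A$ with $|y_k-s_k|\le s_1/L$, and put $\mu_k=\hat\beta(i(1+y_k))$. The divided differences of $y\mapsto\hat\beta(i(1+y))$ at $(y_j,y_k)$ and at $(0,y_k)$ are close to $i\pi$, and they differ by $O(|s_j|)$. Thus, for good $j\ne k$,
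$$\frac{|\mu_j-\mu_k|}{|1-\mu_k|}\ge\Big|1-\frac{s_j}{s_k}\Big|\cdot\frac{1-2/(L|j-k|)}{1+1/(L|k|)}\cdot(1-C|s_j|).\tag{10}$$

We multiply (10) over the good $k\ne j$. The product of the second factors is at least $1/C$, because $\log m\le3L$. The product of the third factors is at least $e^{-Cc_0|j|/L}$, because $m|s_j|\le|j|s_m$.

For the first factors, write $n=|j|$ and begin with all $k\ne j$. The index $-j$ contributes $2$. For positive $k\ne n$, the pair $\pm k$ contributes
$$|1-(n/k)^{2\alpha}|\ge|1-(n/k)^2|\,\max\{1,n/k\}^{2/L}.$$
Furthermore,
$$\prod_{k\le m,\ k\ne n}\Big|1-\frac{n^2}{k^2}\Big|=\frac{(m-n)!\,(m+n)!}{2\,(m!)^2}\ge\frac12,\qquad \prod_{k<n}\frac nk=\frac{n^n}{n!}\ge2^{n-1}.$$
The full product is therefore at least $4^{(n-1)/L}$. Since $\log(1+x^\alpha)\le2x$, (9) shows that the bad indices contribute at most $e^{2c_0n/L}$ to it.

For small $c_0$, it follows that the Lagrange basis polynomials of the good nodes satisfy $|\ell_j(1)|\le Ce^{-|j|/L}$. Hence $\sum_j|\ell_j(1)|\le CL$, and
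$$\max_{k\text{ good}}|p(\mu_k)|\ge\frac1{CL}\qquad\text{whenever }\deg p<m,\ p(1)=1.\tag{11}$$

It remains to choose a residual. As $\mathcal S$ is compact and $\mu_k\neq0$, there are unit vectors $e_k$ with $\mathcal S^*e_k=\bar\mu_ke_k$. A uniformly random unit vector $r$ in their span satisfies $|(r,e_k)|^2<s$ with probability at most $2ms$. So some unit vector $r$ has $|(r,e_k)|\ge1/(4m)$ for every good $k$. Since $(p(\mathcal S)r,e_k)=p(\mu_k)(r,e_k)$, every polynomial in (11) satisfies
$$\|p(\mathcal S)r\|\ge\frac1{CmL}.$$

On the other hand, applying the definition of $N=N(\omega,\tau)$ to $l$ successive residuals gives a polynomial of degree at most $lN$ with $p(1)=1$ and $\|p(\mathcal S)r\|\le2^{-l}$. For some $l\le CL$ this is smaller than the lower bound just obtained. Therefore $lN\ge m$, and $N\ge W/(C\delta L^3)$. ∎

### 3.3. Supporting Lemmas

**Lemma 1.** *Let $m\ge8$ and $q(\mu)=m^{-1}\sum_{k=1}^m\mu^k$. For $|\mu|\le1$ and $s=|1-\mu|$,*
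$$|q(\mu)|\le\min\{1,2/(ms)\},\qquad |1-q(\mu)|\ge C^{-1}\min\{1,ms\}.$$

*Proof.* The first bound follows by summing the geometric series. It implies the second when $ms\ge4$.

If $ks\le1/2$, then $1-\mu^k=(1-\mu)\sum_{l<k}\mu^l$, and each term of the sum has real part at least $1/2$. For $ms\le1/2$, averaging over $k$ gives $|1-q|\ge ms/4$. For $1/2\le ms\le4$, we use $\Re(1-z)\ge|1-z|^2/2$ on the unit disc to get
$$\Re(1-q)\ge\frac1{2m}\sum_{k\le m/8}\frac{k^2s^2}4\ge C^{-1}.\qquad∎$$

The next lemma removes finitely many large singular values without using eigenvectors.

**Lemma 2.** *Let $X$ be a compact contraction with $\sigma_{r+1}(X)\le1/16$ and with eigenvalues $x_j\ne1$. At most $5r$ eigenvalues satisfy $|x_j|>1/4$. For $0<\tau\le1/2$ there is a polynomial $p$ with $p(1)=1$, $\|p(X)\|\le\tau$ and*
$$\deg p\le C\Big(|\log\tau|+r+\sum_{|x_j|>1/4}\log^+\frac1{|1-x_j|}\Big).$$

*Proof.* Write $X=X_1+X_2$, where $\operatorname{rank}X_1\le r$, $\|X_1\|\le1$ and $\|X_2\|\le1/16$. For $|z|<16$ set
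$$K(z)=z(I-zX_2)^{-1}X_1,\qquad D(z)=\det(I-K(z)),$$
so that $I-zX=(I-zX_2)(I-K(z))$ and $D(0)=1$.

We use two facts from [11, Chapters IV and V]. The zeros of the perturbation determinant $D$ are the points $1/x_j$ in this disc, with multiplicity. Also, both $|\det(I-K)|$ and $\|\det(I-K)(I-K)^{-1}\|$ are at most $\prod_k(1+\sigma_k(K))$. For $|z|\le8$ we have $\|K(z)\|\le16$, so
$$|D(z)|\le17^r,\qquad\|D(z)(I-zX)^{-1}\|\le2\cdot17^r .$$
In particular the singularities of $D(z)(I-zX)^{-1}$ are removable.

Let $D(z)=\sum d_kz^k$. The $n$th Taylor coefficient of $D(z)(I-zX)^{-1}$ is $P_n(X)$, where $P_n(x)=\sum_{k\le n}d_kx^{n-k}$. Cauchy's estimates give
$$\|P_n(X)\|\le2\cdot17^r8^{-n},\qquad|P_n(1)-D(1)|\le17^r8^{-n}.$$
Thus $p=P_n/P_n(1)$ satisfies $\|p(X)\|\le\tau$ as soon as
$$17^r8^{-n}\le\tau|D(1)|/4.\tag{12}$$

We now bound $|D(1)|$ from below. By Jensen's formula, $D$ has at most $r\log17/\log2\le5r$ zeros $z_j=1/x_j$ in $|z|<4$. Write $D=BD_0$, where
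$$B(z)=\prod_j\frac{4(z-z_j)}{16-\bar z_jz}.$$
In $|z|<4$ the function $D_0$ has no zeros and $|D_0|\le17^r$, while $|D_0(0)|\ge1$. Harnack's inequality for $r\log17-\log|D_0|$ gives $|D_0(1)|\ge17^{-2r/3}$. Each factor of $B(1)$ has modulus at least $|1-x_j|/5$. Inserting these bounds in (12) proves the lemma. ∎

**Lemma 3.** *For $t\ge1/W$, the functions in (7) satisfy*
$$\int_{I_W}\nu(\xi)\,d\xi\le\frac{4\pi}tM(t,W),\qquad\int_{W\le|\xi|\le2W}\Lambda(\xi)\,d\xi\le\frac{12\pi}tM(t,W).$$

*Proof.* Consider the compact contraction
$$Z_\xi=\big(I-t(A-i\xi)\big)^{-1}=\frac1t\int_0^\infty e^{-s/t}e^{-i\xi s}e^{sA}\,ds .$$
The singular value decomposition of $(A-i\xi)^{-1}$ gives a subspace $Y\subset D(A)$ of dimension $\nu(\xi)$ on which $t\|(A-i\xi)w\|\le\|w\|$. The reverse inequality holds on $D(A)\cap Y^\perp$.

Let $G$ be admissible in the definition of $M$, and let $\xi\in I_W$. For $w\in Y$ we have $\|Z_\xi^{-1}w\|\le2\|w\|\le2\|Gw\|$. So $GZ_\xi$ has at least $\nu(\xi)$ singular values of size at least $1/2$. By Plancherel's theorem and (A1),
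$$\int_{I_W}\nu\,d\xi\le4\int_{\mathbb R}\|GZ_\xi\|_{\rm HS}^2\,d\xi=\frac{8\pi}{t^2}\int_0^\infty e^{-2s/t}\|Ge^{sA}\|_{\rm HS}^2\,ds\le\frac{4\pi}t\|G\|_{\rm HS}^2 .$$
This proves the first estimate.

For $w\in D(A)\cap Y^\perp$, (A1) gives
$$\|Z_\xi^{-1}w\|^2\ge\|w\|^2+t^2\|(A-i\xi)w\|^2\ge2\|w\|^2 .$$
Hence $\sigma_{\nu+1}(Z_\xi)\le2^{-1/2}$. Let $k(\xi)$ be the number of eigenvalues of $A$ within $1/(4t)$ of $i\xi$. Each gives an eigenvalue of $Z_\xi$ of modulus at least $4/5$. By Weyl's inequality, the product of these $k$ moduli is at most $\sigma_1(Z_\xi)\cdots\sigma_k(Z_\xi)$. Thus $(4/5)^k\le2^{-(k-\nu)/2}$, which implies $k(\xi)\le3\nu(\xi)$.

An eigenvalue contributes to the integral of $\Lambda$ only if it lies within $1/(8t)$ of some $i\xi_0$ with $W\le|\xi_0|\le2W$. Its contribution is at most
$$\int_{\mathbb R}\log^+\frac1{8t|s|}\,ds=\frac1{4t}.$$
The same eigenvalue is counted by $k(\xi)$ for $|\xi-\xi_0|\le1/(8t)$, which is an interval of length $1/(4t)$ inside $I_W$. The integral of $\Lambda$ is therefore at most $\int_{I_W}k\le3\int_{I_W}\nu$. ∎

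## 4. Trapping Geometries

We now estimate $M$ for the problems of Section 2.2. In this section $C$ may depend on the domain and the wave speed, but not on $W$, $t$ or the mesh.

### General Domains

Let $c$ be smooth and positive on $\overline\Omega$. A boundary point is *regular* if, near it, the boundary is smooth and carries a single type of boundary condition. Rays are the trajectories of the Hamiltonian $c(x)|\eta|$, reflected specularly at the boundary.

A point $(x,\eta)\in\Omega\times(\mathbb R^d\setminus\{0\})$ *escapes* if its ray meets a regular point of $\Gamma_I$ transversally after finitely many reflections, all of them transversal and at regular points. The escaping points form an open set, invariant under positive scaling of $\eta$. Define
$$\mathcal K=\{(x,\eta):\ 0<c(x)|\eta|\le1,\ (x,\eta)\text{ does not escape}\},$$
and let $|\mathcal K|$ be its Lebesgue measure. We also write $R_\xi=W(W+i\xi-A)^{-1}$, and $R_{\xi,h}$ for the same expression formed with a Galerkin discretization $A_h$ on $\mathcal H_h\subset\mathcal H$.

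**Theorem 3.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, let $c$ be smooth and positive on $\overline\Omega$, and fix $\tau\in(0,1/2]$. For the continuous problem,*
$$\limsup_{W\to\infty}\frac{\overline N(W,\tau)}{W^d}\le C_d\,|\mathcal K|,$$
*where $C_d$ depends only on $d$. The same holds for conforming Galerkin discretizations, one for each $W$, provided that*
$$W\sup_{\xi\in I_W}\big\|(R_\xi-R_{\xi,h})|_{\mathcal H_h}\big\|\to0.\tag{13}$$

Condition (13) concerns a strongly damped, coercive problem. By Céa's lemma it is met when the meshes are refined fast enough.

The theorem needs no information about how slowly the trapped waves leak. If $|\mathcal K|=0$, the mean count is $o(W^d)$. An example is a stadium with $c=1$ and one absorbing arc, however short, since the stadium billiard is ergodic.

### A Waveguide

Let $c=1$ and $\Omega=(0,1)\times D$, where $D$ is an interval or a rectangle. We impose the Neumann condition at $x=0$ and the impedance condition at $x=1$. The side walls are all Dirichlet or all Neumann.

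**Theorem 4.** *For this waveguide, all sufficiently large $W$ and all $\tau\in(0,1/2]$, the following hold.*

1. *For the continuous problem, and for the finite difference method on any uniform grid with $Wh\le1/3$,*
$$\overline N(W,\tau)\le C\,W^{(2d+1)/3}|\log\tau|,\qquad d=2,3 .$$
2. *For the continuous problem with $d=2$,*
$$N(\omega,\tau)\ge\frac{W^{5/3}}{C\log^6W}$$
*for all $\omega\in[W,2W]$ outside a set of measure at most $CW/\log W$.*

*In particular, for the continuous problem with $d=2$ and fixed $\tau$, we have $\overline N(W,\tau)=W^{5/3+o(1)}$.*

The exponent has a simple interpretation. A ray at a small angle $\theta$ to the cross-section reaches the impedance end at a rate proportional to $\theta$. Each time, it loses a fraction of its energy proportional to $\theta$. The rays that survive until time $t$ thus have $\theta\lesssim t^{-1/2}$, which corresponds to $\gamma=1/2$ in Corollary 1.

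### 4.1. Proof of Theorem 3

We use Lemmas 4 and 5 in Section 4.3. Take $t=\sqrt W$, so that $Wt=o(W^d)$. By Theorem 1 it suffices to prove that, for every $\epsilon>0$ and all large $W$,
$$M(t,W)\le(C_d|\mathcal K|+C\epsilon)W^d.\tag{14}$$
We construct $G$ from one operator that detects the trapped rays and one that detects a thin boundary layer.

Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ such that $U=\{x\in\Omega:\chi(x)\ne1\}$ has measure at most $\epsilon$. Let $\mathcal K'$ be the set of non-escaping $(x,\eta)$ with $x\in\operatorname{supp}\chi$ and $1/2\le c(x)|\eta|\le3$. This set is compact and has measure at most $3^d|\mathcal K|$. Choose a real $\psi\in C_c^\infty(\Omega\times\mathbb R^d)$ that equals one on $\mathcal K'$ and satisfies $\int\psi^2\le3^d|\mathcal K|+\epsilon$. Let $G_1=\psi(x,-i\nabla/W)$ act on functions extended by zero. Then
$$\|G_1\|_{\rm HS}^2\le(W/2\pi)^d\,(3^d|\mathcal K|+\epsilon).$$

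Let $E$ be an extension operator from $\Omega$ to $\mathbb R^d$ that is bounded on both $L^2$ and $H^1$. Let $P$ be the Fourier projection onto $|\eta|\le C_2W$. We fix $C_2$, independently of $\epsilon$, so that $\|(I-P)Ev\|\le1/8$ whenever $\|v\|\le1$ and $a(v,v)^{1/2}\le4W$. The operator $G_2=1_UPE$ then satisfies, for such $v$,
$$\|G_2\|_{\rm HS}^2\le C\epsilon W^d,\qquad\|v\|_{L^2(U)}\le\|G_2v\|+\tfrac18.\tag{15}$$
The operator norms of $G_1$ and $G_2$ are bounded uniformly in $W$.

We claim that, for large $W$,
$$\|G_1v_*\|+\|G_2v_*\|\ge\tfrac14\qquad\text{for all }w_*=(u_*,v_*)\in\mathcal Q(t,W).\tag{16}$$
This gives $M\le32(\|G_1\|_{\rm HS}^2+\|G_2\|_{\rm HS}^2)$, and hence (14).

Suppose that (16) fails along a sequence $W\to\infty$. In the Galerkin case we first pass to the continuous operator. By (13),
$$(A-i\xi)R_\xi w_*=W(R_\xi-I)w_*=W(R_\xi-R_{\xi,h})w_*+R_{\xi,h}(A_h-i\xi)w_*\to0 .$$
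So in both cases $w_*$ is within $o(1)$ of an element of $\mathcal Q(t',W)$ for the continuous operator, where $t'\to\infty$.

Lemma 4 now gives functions $v$ with $\|v-v_*\|\to0$, $1/2\le\|v\|\le1$ and $a(v,v)^{1/2}\le4W$. They satisfy the homogeneous conditions on $\Gamma_D$ and $\Gamma_N$, and
$$\|\nabla\cdot(c^2\nabla v)+\xi^2v\|=o(W),\qquad\|v\|_{L^2(\Gamma_I)}+W^{-1}\|\partial_nv\|_{L^2(\Gamma_I)}\to0 .$$
Pass to a subsequence along which $\xi/W$ converges and $v$ has a defect measure $\mu$.

By Lemma 5(c), the last segment of an escaping ray lies outside $\operatorname{supp}\mu$. Parts (a) and (b) carry this back along the ray. Over $\operatorname{supp}\chi$, the measure is therefore supported in $\mathcal K'$. Since $\|\nabla(\chi v)\|\le CW$, no mass of $\chi v$ is lost at large $|\eta|$, and
$$\lim\|\chi v\|^2=\int\chi^2\,d\mu\le\int\psi^2\,d\mu=\lim\|G_1v\|^2 .$$
Together with (15), this yields
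$$\tfrac12\le\|\chi v\|+\|v\|_{L^2(U)}\le\|G_1v_*\|+\|G_2v_*\|+\tfrac18+o(1)\le\tfrac38+o(1).$$
This contradiction proves (16). ∎

### 4.2. Proof of Theorem 4

Let $1\le t\le W^2$ and $w_0=(u_0,v_0)\in\mathcal Q(t,W)$. Take $v$, $g$ and $\rho$ from Lemma 4. We first show that
$$\|\partial_xv\|^2\le CW^2/t,\tag{17}$$
where $\partial_x$ is the forward difference in the discrete case.

Expand in an orthonormal eigenbasis of the transverse operator, and use the same letters for a single coefficient. Equation (19) becomes
$$v''+k^2v=g,\qquad v'(0)=0,\qquad v'(1)=-\rho(1),$$
or its finite difference version, with a real number $k^2\le\xi^2\le9W^2$. If $k^2\le0$, testing with $v$ gives
$$\|v'\|^2\le\|g\|\|v\|+|\rho(1)||v(1)|.$$
If $k^2>0$, we claim that
$$\max|v'|\le C\big(|\rho(1)|+W|v(1)|+\|g\|\big).\tag{18}$$
In the continuous case this follows by integrating $(|v'|^2+k^2|v|^2)'=2\Re(g\,\overline{v'})$ from $x=1$.

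In the discrete case, put $D_j=(v_{j+1}-v_j)/h$ and
$$E_j=\Big(1-\frac{k^2h^2}4\Big)|D_j|^2+k^2\Big|\frac{v_{j+1}+v_j}2\Big|^2 .$$
The interior equations give $E_j-E_{j-1}=h\,\Re\big(g_j\overline{(D_j+D_{j-1})}\big)$. Since $kh\le1$, we have $E_j\ge\frac34|D_j|^2$. At the last node $x_n=1$ the equation reads $D_{n-1}=-\rho_n+\frac h2(k^2v_n-g_n)$. Summing from that node proves (18).

Adding the estimates over all transverse modes and using the bounds of Lemma 4, we get
$$\|\partial_xv\|^2\le C\big(\|g\|+\|g\|^2+b(\rho,\rho)+W^2b(v,v)\big)\le CW^2/t,$$
which is (17).

Next consider the products of the Neumann eigenvectors in $x$ with the transverse eigenvectors. Let $P$ project onto those whose $x$-eigenvalue is at most $C_3W^2/t$ and whose transverse eigenvalue is at most $C_3W^2$. By (17) and $a(v,v)\le16W^2$, a fixed large $C_3$ gives $\|(I-P)v\|\le1/8$. Hence $\|Pv_0\|\ge\frac12-\frac18-\frac18=\frac14$.

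On an interval of length $\ell$, the eigenvalue of the $j$th sine or cosine mode is at least $(2j/\ell)^2$, for both the differential and the difference operator. Consequently
$$M(t,W)\le16\operatorname{rank}P\le C(1+Wt^{-1/2})W^{d-1}\le CW^dt^{-1/2}.$$
Corollary 1 with $\gamma=1/2$ proves part 1.

Lemma 6 in Appendix A gives $|\mathcal B|\le CW/\log^3W$ for $\delta=CW^{-2/3}\log^3W$. Theorem 2 then proves part 2. ∎

### 4.3. Supporting Lemmas

After a small smoothing, the velocity component of a long-lived wave solves a Helmholtz problem with small data.

**Lemma 4.** *Let $A$ have the form (3), continuous or discrete. Let $Wt\ge8$, and let $w_0\in\mathcal Q(t,W)$ have frequency $\xi$. Then $w=(u,v)=R_\xi w_0$ satisfies*
$$\|w-w_0\|\le\frac1{Wt},\qquad\frac12\le\|v\|\le1,\qquad a(v,v)\le16W^2,\qquad b(v,v)\le\frac1t .$$
*Moreover, there are $g$ and $\rho$ with $\|g\|\le8W/t$ and $b(\rho,\rho)\le16W^2/t$ such that*
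$$a(v,\varphi)-\xi^2(v,\varphi)+b(\rho,\varphi)=-(g,\varphi)\qquad\text{for all }\varphi\in V.\tag{19}$$

*Proof.* The operator $R_\xi$ is a contraction, and $(A-i\xi)R_\xi=W(R_\xi-I)$. Put
$$f=(f_1,f_2)=(A-i\xi)w=R_\xi(A-i\xi)w_0 .$$
Then $w-w_0=f/W$, $\|f\|\le1/t$ and $\|(A-i\xi)f\|\le2W/t$. It follows that $a(v,v)^{1/2}\le\|Aw\|\le4W$. Applying (4) to $w$ and to $f$ gives $b(v,v)\le1/t$ and $b(f_2,f_2)\le2W/t^2$.

Take $\varphi=v$ in (3), use $v=i\xi u+f_1$ in the term $a(u,v)$, and take imaginary parts. This gives
$$|\xi|\,\big|\|v\|^2-a(u,u)\big|\le\|f\|\|w\|\le1/t .$$
Hence $2\|v\|^2\ge\|w\|^2-2/(Wt)\ge1-4/(Wt)\ge1/2$.

Finally, $Aw=(v,\rho)$ with $\rho=i\xi v+f_2$, and $A^2w=-\xi^2w+(A+i\xi)f$. Applying (3) to $Aw$ gives (19), where $g$ is the second component of $(A+i\xi)f$. The bounds on $g$ and $\rho$ follow from $|\xi|\le3W$. ∎

We also need the standard propagation theorem for semiclassical measures. Every sequence $v$ bounded in $L^2$, indexed by $W\to\infty$, has a subsequence with a *defect measure* $\mu$. This is a positive measure such that $(\psi(x,-i\nabla/W)v,v)\to\int\psi\,d\mu$ for all $\psi\in C_c^\infty$.

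**Lemma 5.** *Let $c$ be smooth and positive. Suppose that $v$ has defect measure $\mu$, that $\|v\|+W^{-1}\|\nabla v\|$ is bounded, that $\xi/W\to\xi_0\ne0$, and that $\|\nabla\cdot(c^2\nabla v)+\xi^2v\|_{L^2(\Omega)}=o(W)$.*

*(a) Over $\Omega$, the support of $\mu$ lies in $\{c(x)|\eta|=|\xi_0|\}$ and is invariant along rays.*

*Consider a ray reflected transversally at a point near which the boundary is smooth.*

*(b) If $v$ satisfies the homogeneous Dirichlet or Neumann condition near that point, then the incoming segment lies outside $\operatorname{supp}\mu$ if and only if the outgoing segment does.*

*(c) If $v$ and $W^{-1}\partial_nv$ tend to zero in $L^2$ of the boundary near that point, then both segments lie outside $\operatorname{supp}\mu$.*

For (a) see [24, Chapter 5]. For (b) and (c) see [14, Proposition 1.10], [5, Section 5.2] and [9, Section 2]. We use no result on glancing rays or corners.

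## 5. Conclusions

For energy stable semi-discretizations, we bounded the frequency-averaged cost of GMRES-accelerated WaveHoltz by the sum of a number of periods and the number of waves that outlive them. For smooth wave speeds, this shows that only rays that fail to escape contribute at order $\omega^d$. For the continuous two dimensional impedance waveguide the exponent is exactly $5/3$. Exponents strictly between one and two, of the kind reported in experiments, can therefore persist at arbitrarily high frequency.

Several questions remain. Theorem 3 is only an upper bound, and the lower bound in Theorem 4 concerns the worst initial residual and loses logarithms. A particular source may converge faster. Time stepping, restarts and rounding errors are not covered by our analysis.

## Appendix A. The Spectrum of the Waveguide

**Lemma 6.** *Consider the continuous waveguide with $D=(0,\ell)$. There is a constant $C$ such that, for large $W$ and $\delta=CW^{-2/3}\log^3W$, the set $\mathcal B$ of Theorem 2 has measure at most $CW/\log^3W$.*

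*Proof.* Put $L=\log W$, $J=W^{2/3}$ and $K=\lfloor J/L^3\rfloor$. Let $j$ range over the integers for which $\kappa_j=(j+\frac12)\pi$ lies in $[J,2J]$. Their number is comparable to $J$.

We first locate eigenvalues. Let $\phi_n$ be a transverse eigenfunction with frequency $\sigma=n\pi/\ell\in[W/4,4W]$. Set $u=\cos(\kappa x)\phi_n(y)$ and $\zeta=\sqrt{\kappa^2+\sigma^2}$. Then $(u,i\zeta u)$ is an eigenvector with eigenvalue $i\zeta$ provided that $i\zeta\cos\kappa=\kappa\sin\kappa$. With $\kappa=\kappa_j+s$, this condition reads
$$\tan s=i\kappa/\zeta .$$
By Rouché's theorem it has a root with $|s|\le CJ/W$. So $A$ has an eigenvalue within $CJ^2/W^2=CW^{-2/3}$ of $i\sqrt{\kappa_j^2+\sigma^2}$.

Define
$$\theta_j(\xi)=\frac\ell\pi\sqrt{\xi^2-\kappa_j^2}.$$
If $\xi\in[W/2,3W]$ and some $\theta_j(\xi)$ is within $1/K$ of an integer, then $i\xi$ is within $C/K\le\delta$ of an eigenvalue. Hence for $\xi\in\mathcal B$ every $\theta_j(\xi)$ is farther than $1/K$ from the integers.

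Selberg's minorant [15, Chapter 1] is a real trigonometric polynomial $\Psi(\theta)=\sum_{|k|\le K}\Psi_ke^{2\pi ik\theta}$ with $\Psi_0\ge1/K$ and $|\Psi_k|\le3/K$, such that $\Psi(\theta)\le0$ when $\theta$ is farther than $1/K$ from the integers. The function
$$Y(\xi)=\sum_j\big(\Psi(\theta_j(\xi))-\Psi_0\big)$$
therefore satisfies $|Y|\ge J/(CK)$ on $\mathcal B$.

Fix a nonnegative $\chi\in C_c^\infty(1/4,4)$ that equals one on $[1/2,3]$. Then
$$\int\chi(s)|Y(Ws)|^2\,ds\le\frac9{K^2}\sum_{0<|k|,|k'|\le K}\ \sum_{j,j'}\Big|\int\chi(s)\,e^{2\pi i(k\theta_j(Ws)-k'\theta_{j'}(Ws))}\,ds\Big| .$$
There are three kinds of terms.

- If $k\ne k'$, the phase divided by $W$ is $\frac\ell\pi(k-k')s$ plus a remainder. The remainder and each of its derivatives are $O(KJ^2/W^2)=O(L^{-3})$. Repeated integration by parts shows that each integral is $O(W^{-10})$, so these terms sum to $O(1)$.
- If $k=k'$ and $j\ne j'$, the phase is $k(\kappa_{j'}^2-\kappa_j^2)/W$ times a function that converges in $C^\infty$ to $\ell/(2\pi s)$, uniformly in $j,j'$. Two integrations by parts bound the integral by $C(1+|k||j-j'|J/W)^{-2}$. The sum over $j'$ is at most $CW/(|k|J)$, so the total is at most $CWL$.
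- The terms with $k=k'$ and $j=j'$ sum to at most $CKJ$.

Since $WL\le KJ$ for large $W$, we obtain $\int\chi(s)|Y(Ws)|^2ds\le CJ/K$. Chebyshev's inequality now gives $|\mathcal B|\le CWK/J\le CW/L^3$. ∎
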